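\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{\huge Stable Desynchronization beyond the Star Topology:\\ Stability Analysis on Ring-Linked Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the difference equations by which Choochaisri, Apicharttrisorn and Intanagonwiwat \cite{III} model the desynchronization algorithms DWARF and M-DWARF. They bound the eigenvalues at equilibrium for single-hop networks with $n\le1.29\times10^7$ nodes and for stars with $n\le2.99\times10^5$, and conjecture local stability on other topologies. We first find the exact single-hop threshold, about $3.18\times10^9$ nodes with the published step size. Then we analyse M-DWARF with arbitrary connectivity, assuming only that consecutive nodes on the phase ring perceive each other. Using the sharp Hardy--Littlewood maximal inequality, we prove that the equilibrium exists and is unique. It is exponentially stable for step sizes $K\le\delta^2/(13T)$, where $\delta$ is its shortest interval and $T$ is the period. Every initial state converges to it if $K$ is below an explicit bound, which depends on that state and is exponentially small in $n$. Every 2-connected topology has a phase order that meets our assumption. Finally, we find the exact star threshold, about $2.75\times10^6$ nodes, and show that without the assumption the conjectured stability can fail: the 8-node cycle has an evenly spaced equilibrium that is unstable for every $K>0$.
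\end{abstract}

\section{Stability of DWARF (Single-Hop Networks)}

Consider $n\ge3$ nodes, labelled modulo $n$ in phase order on a ring of length $T$. Let $\Delta_i$ be the interval from node $i$ to node $i+1$. The state space is
\[
\Omega=\Big\{\Delta\in(0,\infty)^n:\ \sum_i\Delta_i=T\Big\}.
\]
A node that receives a total force $F$ moves by $KF$, where $K>0$. Throughout the paper,
\[
h=\lceil n/2\rceil-1,\qquad A=Kn^2/T .
\]
The \emph{published step size} \cite{dwarf,I} is $K=0.038597\,n^{-1.874}T$, for which $A=0.038597\,n^{0.126}$.

Our theorems concern the difference equations of \cite{III}. There, node $i$ can be pushed forward by nodes $i-1,\dots,i-h$ and backward by nodes $i+1,\dots,i+h$. The protocol in \cite{I} instead divides the two sides by phase distance; we return to this in Section~\ref{sec:top}. \emph{Exponential stability} is meant locally in $\Omega$. It holds exactly when the Jacobian $J$, restricted to perturbations of sum zero, has spectral radius less than $1$. If the spectral radius exceeds $1$, the equilibrium is unstable.

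In one step of the single-hop system, node $0$ moves by
\[
KT\sum_{j=1}^{h}\Big(\frac1{\Delta_{-1}+\dots+\Delta_{-j}}-\frac1{\Delta_0+\dots+\Delta_{j-1}}\Big),
\]
and then every label is decreased by one. This covers both even and odd $n$. The state $\Delta_i=T/n$ is an equilibrium.

\subsection{Linear Approximation}
Let $x_i$ be the displacement of node $i$ from its equilibrium phase. Perturbations of $\Delta$ correspond to vectors $x\in\mathbb R^n$ modulo constants. The Jacobian performs the update
\begin{equation}\label{eq:sor}
x_0\mapsto x_0-Ag,\qquad g=\sum_{j=1}^h\frac{2x_0-x_j-x_{-j}}{j^2},
\end{equation}
followed by the relabelling. Put
\[
E(x)=\frac12\sum_i\sum_{j=1}^h\frac{(x_{i+j}-x_i)^2}{j^2},\qquad H=\sum_{j=1}^h\frac1{j^2}.
\]
Then $g=\partial E/\partial x_0$ and $\partial^2E/\partial x_0^2=2H$. Thus (\ref{eq:sor}) is a step of successive over-relaxation with parameter $2AH$.

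\subsection{The Exact Bound of Eigenvalues}
We can now use the classical energy argument of Ostrowski and Reich and the determinant argument of Kahan (see \cite{varga}).

\begin{theorem}[Single-Hop Threshold]
The evenly spaced equilibrium of the single-hop system is exponentially stable if and only if $AH<1$, and it is unstable if $AH>1$. With the published step size, it is exponentially stable for $3\le n\le3.17\times10^9$ and unstable for $n\ge3.18\times10^9$.
\end{theorem}

\begin{proof}
The function $\sqrt E$ is a norm on $\mathbb R^n$ modulo constants, and relabelling preserves it. Hence
\[
E(Jx)=E(x)-A(1-AH)g^2 .
\]
Let $AH<1$. If $E(J^nx)=E(x)$, no node moves during these $n$ steps, so $\nabla E(x)=0$ and $x$ is constant. Therefore $J^n$ is a strict contraction. If $AH=1$, then $J$ is an isometry. If $AH>1$, then $|\det J|=|1-2AH|>1$.

With the published step size, $AH$ increases with $n$, and $0<\pi^2/6-H<1/h$. The solution of $0.038597\,n^{0.126}\pi^2/6=1$ is $n\approx3.1795\times10^9$, which gives the stated ranges.
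\end{proof}

The inequality $AH\le1$ occurs in \cite{III} as an intermediate requirement. The final condition there is $AH\le1/2$, that is, $n\le1.29\times10^7$, and it places the eigenvalues only in the closed unit disc.

\section{Stability of M-DWARF (Multi-Hop Networks)}

To our knowledge, the star, treated in \cite{III}, is the only topology for which the stability of M-DWARF has been analysed. Convergence is known for other desynchronization rules; see \cite{fast,gao} for fully connected networks and \cite{ferrari} for networks with conditions on their maximal cliques. The analysis of DESYNC in \cite{fast}, like that of oscillator networks in \cite{buescu}, views the update as gradient descent. On a general topology M-DWARF is not a gradient method: force absorption makes the couplings non-reciprocal, and some of them negative. We first simplify the force, and then control the negative couplings by a maximal inequality.

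\subsection{Definitions}
Let $c_{i,j}=1$ if node $i$ perceives node $j$, and $c_{i,j}=0$ otherwise. In a given topology, nodes perceive each other when they are at most two hops apart. Our main theorem allows any such matrix $c$, symmetric or not, that has the following property. The labelled network is \emph{ring-linked} if
\[
c_{i,i-1}=c_{i,i+1}=1\quad\text{for every }i.
\]

With $F_i$ the total force on node $i$, the multi-hop system of \cite{III} is
\begin{equation}\label{eq:sys}
\Delta_i'=\Delta_i+KG_i(\Delta),\qquad G_i=F_{i+1}-F_i .
\end{equation}
A state is an equilibrium when all $F_i$ are equal. Their common value need not be zero, and the intervals need not be equal. We write $\delta(\Delta)=\min_i\Delta_i$.

\subsection{Force Components}
Let $f_1,\dots,f_p$ be the magnitudes $T/\text{distance}$ of the forces from the nodes perceived on one side of node $i$, from nearest to farthest. The closest, resistance and absorption components of \cite{III} combine to
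\begin{equation}\label{eq:tele}
f_1+(f_1+\dots+f_{p-1})-(f_2+\dots+f_p)=2f_1-f_p .
\end{equation}
So only the nearest and the farthest perceived node matter.

Suppose the network is ring-linked. Superscripts $+$ and $-$ will mean ahead and behind. Let $i+\ell_i^+$ and $i-\ell_i^-$ be the farthest perceived nodes, where $1\le\ell_i^\pm\le h$. Define
\begin{gather*}
d_i^+=\Delta_i,\qquad D_i^+=\Delta_i+\dots+\Delta_{i+\ell_i^+-1},\\
d_i^-=\Delta_{i-1},\qquad D_i^-=\Delta_{i-1}+\dots+\Delta_{i-\ell_i^-}.
\end{gather*}
By (\ref{eq:tele}),
\begin{equation}\label{eq:force}
F_i=T(\tau_i^--\tau_i^+),\qquad \tau_i^\pm=\frac2{d_i^\pm}-\frac1{D_i^\pm},\qquad
\frac1{d_i^\pm}\le\tau_i^\pm<\frac2{d_i^\pm}.
\end{equation}

\subsection{Stability Analysis of Ring-Linked Networks}
The following is our main result.

\begin{theorem}[Ring-Linked Networks]\label{thm:main}
For every ring-linked network with $n\ge3$ nodes, the system (\ref{eq:sys}) has the following properties.
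\begin{itemize}
\item[(a)] It has exactly one equilibrium $\Delta^*\in\Omega$, which does not depend on $K$.
\item[(b)] The equilibrium is exponentially stable if $K\le\delta(\Delta^*)^2/(13T)$. If the total forces vanish at $\Delta^*$, then $K\le\delta(\Delta^*)^2/(8T)$ suffices.
\item[(c)] Let
\[
V(\Delta)=\sum_i\frac{\Delta_i^{3/2}}{(\Delta_i^*)^{1/2}} .
\]
If $\Delta\in\Omega\setminus\{\Delta^*\}$ and $K\le\delta(\Delta)^2/(52T)$, then $\Delta'\in\Omega$ and $V(\Delta')<V(\Delta)$. Every orbit whose intervals all stay at least $\sqrt{52KT}$ converges to $\Delta^*$.
\item[(d)] The orbit of any $\Delta\in\Omega$ stays in $\Omega$ and converges to $\Delta^*$ if $K\le16^{1-n}\delta(\Delta)^2/(52T)$.
\end{itemize}
\end{theorem}

Dividing $\Delta$ and $K$ by $T$, we assume $T=1$ in all proofs below.

\subsubsection{Linear Approximation}
We linearize at an arbitrary $\Delta\in(0,\infty)^n$, which need not be an equilibrium or have sum $1$. For $u\in\mathbb R^n$, a dot denotes the derivative in the direction $\dot\Delta_i=u_i\Delta_i$. Put
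\begin{gather*}
\kappa_i^+=\frac1{(D_i^+)^2}\sum_{k=i}^{i+\ell_i^+-1}\Delta_k(u_k-u_i),\qquad
\kappa_i^-=\frac1{(D_i^-)^2}\sum_{k=i-\ell_i^-}^{i-1}\Delta_k(u_{i-1}-u_k),\\
z_i=u_i-u_{i-1},\qquad w_i=\tfrac12(\tau_i^++\tau_i^-)z_i-\kappa_i^+-\kappa_i^-,\qquad Q=\sum_iz_iw_i .
\end{gather*}
Differentiating (\ref{eq:force}) gives $\dot\tau_i^+=-\tau_i^+u_i+\kappa_i^+$ and $\dot\tau_i^-=-\tau_i^-u_{i-1}-\kappa_i^-$. Hence
\[
\dot F_i=w_i-\tfrac12F_i(u_i+u_{i-1}).
\]
Summation by parts gives $\sum u_i\dot G_i=-\sum z_i\dot F_i=-Q+\frac12\sum F_i(u_i^2-u_{i-1}^2)$, and therefore
\begin{equation}\label{eq:id}
\sum_i\Big(u_i\dot G_i+\frac12u_i^2G_i\Big)=-Q .
\end{equation}
The formula for $\dot F_i$ also gives
\begin{equation}\label{eq:Y}
Y_i:=\dot G_i+u_iG_i=\big(w_{i+1}-\tfrac12F_{i+1}z_{i+1}\big)-\big(w_i+\tfrac12F_iz_i\big).
\end{equation}

\subsubsection{The Bound of the Quadratic Form}
We show that $Q$ is positive and controls $Y$. The terms $\kappa_i^\pm$ are averages over windows that vary arbitrarily with $i$, so we bound them by a maximal function. The one-sided maximal operator of Hardy and Littlewood \cite{HL} has norm $2$ on $L^2$, which is exactly the coefficient of $f_1$ in (\ref{eq:tele}). We therefore need a discrete version that loses nothing. The first half of its proof is the classical argument of F.~Riesz \cite{riesz}.

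\begin{lemma}[Maximal Inequality]\label{lem:max}
Let $m_j>0$ and $f_j\ge0$ be $n$-periodic sequences, with $f$ not identically zero. Define
\[
e_i=\sup_{k\ge i}\frac{\sum_{j=i+1}^km_j(f_j-f_i)}{m_i/2+\sum_{j=i+1}^km_j}\ \ge0 .
\]
Then $\sum m_ie_i^2<\sum m_if_i^2$, the sums being over one period.
\end{lemma}

\begin{proof}
Let $f$ also denote the periodic step function with value $f_j$ on consecutive cells of length $m_j$. Let $\bar f>0$ be its mean, and let $M(x)=\sup_{y>x}(y-x)^{-1}\int_x^yf$.

For $\lambda>\bar f$, the function $\Phi(x)=\int_0^x(f-\lambda)$ tends to $-\infty$ as $x\to\infty$. The set $\{M>\lambda\}$ consists of the $x$ with $\Phi(y)>\Phi(x)$ for some $y>x$. It is open and periodic, and it omits any maximizer of $\Phi$ on $[0,\infty)$, so its components are bounded. By Riesz's rising sun lemma, $\Phi$ takes equal values at the two ends of each component. Hence, within one period, $\int_{\{M>\lambda\}}(f-\lambda)=0$. For $0<\lambda<\bar f$, the set is the whole line and this integral is positive. Integrating over $\lambda>0$ gives $\int(fM-M^2/2)>0$, that is,
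\[
\int(M-f)^2<\int f^2
\]
over one period.

Now fix $k>i$ with $C=\sum_{j=i+1}^km_j(f_j-f_i)>0$, and put $L=\sum_{j=i+1}^km_j$. At the point of cell $i$ at distance $t$ from its right end, $M-f_i\ge C/(t+L)$. By convexity of $(t+L)^{-2}$, the integral of $(M-f)^2$ over this cell is at least $m_iC^2/(m_i/2+L)^2$. Take the supremum over $k$ and sum over $i$.
\end{proof}

The next elementary lemma deals with unequal intervals. It will be applied to each side of each node.

\begin{lemma}[One-Side Estimate]\label{lem:side}
Let $\rho\in[1/2,2]$, $\beta\in[0,1]$, $e\ge0$, $\gamma=(1-\beta)(1+\rho\beta)$ and $|y|\le1-\beta+\gamma e$. Put
\[
b=\rho(2-\beta),\qquad p=b-y-2+\frac2\rho,\qquad \sigma=p-\frac{1-e^2}2 .
\]
Then $\gamma\le9/8$, and
\[
(b-2)^2\le2\max(\rho,1)\,\sigma,\qquad p^2\le4\max(\rho,1/\rho)\,\sigma .
\]
\end{lemma}

\begin{proof}
Put
\[
\varepsilon=\rho-1,\quad \xi=\rho\beta-\varepsilon,\quad q=\frac{\varepsilon^2}\rho,\quad
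W=\frac{\varepsilon^2+\xi^2}\rho,\quad g=y+\rho\beta,\quad s=e-1 .
\]
Then $|\xi|\le1$, $q\le1/2$ and $\gamma-1=\varepsilon\beta-\rho\beta^2\le q/4\le1/8$. Direct expansion gives
\begin{gather*}
\gamma=1-\beta\xi,\qquad b-2=\varepsilon-\xi,\qquad \beta(\varepsilon-\xi)=2q-W,\qquad 2W=(b-2)^2/\rho+\rho\beta^2,\\
p=2+2q-g,\qquad |g|\le1+\varepsilon\beta+\gamma e=2+2q-W+\gamma s .
\end{gather*}
Hence $p\ge W-\gamma s$, and
\begin{equation}\label{eq:sig}
\sigma=p+s+s^2/2\ \ge\ W+\beta\xi s+s^2/2\ \ge\ W-\beta^2\xi^2/2 .
\end{equation}
Thus $2\sigma\ge(b-2)^2/\rho+\rho\beta^2-\beta^2\xi^2$, which proves the first inequality for $\rho\ge1$. If $\rho<1$, then $\varepsilon<0<\xi$, so $(b-2)^2\ge\xi^2$. Since $1/\rho\ge1+(1-\rho)$, we get
\[
2\sigma\ge(b-2)^2+(1-\rho)\xi^2+\rho\beta^2-\beta^2\xi^2\ge(b-2)^2 .
\]

For the second inequality, first let $p\ge0$. Put $\lambda=1+2q$; on $[1/2,2]$ we have $\lambda\le\max(\rho,1/\rho)$. Since $\rho\beta^2\le2$,
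\[
(1+\varepsilon\beta)^2+\gamma^2=2+2(2q-W)+\rho\beta^2W\le2\lambda .
\]
The Cauchy--Schwarz inequality gives $g^2\le2\lambda(1+e^2)$. Therefore
\[
\sigma=\lambda-g+\frac{1+e^2}2\ge\frac{(2\lambda-g)^2}{4\lambda}=\frac{(p+2q)^2}{4\lambda}\ge\frac{p^2}{4\lambda}.
\]
If $p<0$, then $p\ge W-\gamma s$ forces $s>0$ and $|p|\le9s/8$. By (\ref{eq:sig}),
\[
\sigma\ge q-qs/4+s^2/2\ge(1/2-q/64)s^2\ge s^2/3 ,
\]
so $p^2\le(243/64)\sigma\le4\sigma$.
\end{proof}

\begin{lemma}[Dissipation]\label{lem:diss}
Let $\mu_i=\min(\Delta_{i-1},\Delta_i,\Delta_{i+1})$. For every $\Delta\in(0,\infty)^n$ and every non-constant $u$,
\[
\sum_i\mu_iY_i^2<26\,Q .
\]
In particular, $Q>0$. If all $F_i$ vanish at $\Delta$, then $26$ can be replaced by $16$.
\end{lemma}

\begin{proof}
\emph{1) The window terms.} Choose
\[
m_i^\pm=\min\Big(\frac{\Delta_{i-1}+\Delta_i}2,\ 2d_i^\pm\Big),\qquad f_i^\pm=\frac{|z_i|}{m_i^\pm}.
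\]
Let $e_i^+$ be given by Lemma~\ref{lem:max} for $(m^+,f^+)$, and $e_i^-$ by the same lemma for $(m^-,f^-)$ with the ring reversed. On each side of each node, put $\rho=m/d\in[1/2,2]$, $\beta=d/D\in(0,1]$ and $\gamma=(1-\beta)(1+\rho\beta)$. We claim that
\begin{equation}\label{eq:kappa}
2|\kappa_i^\pm|\le(1-\beta_i^\pm)f_i^\pm+\gamma_i^\pm e_i^\pm .
\end{equation}
By symmetry it suffices to treat the $+$ side, and we omit the superscript. For $k>i$, let $L_k=\sum_{j=i+1}^km_j$. The definition of $e_i$ gives
\[
|u_k-u_i|\le\sum_{j=i+1}^km_jf_j\le(f_i+e_i)L_k+\frac{m_ie_i}2 .
\]
Moreover, $L_k\le\Delta_i/2+\Delta_{i+1}+\dots+\Delta_{k-1}+\Delta_k/2$. Summing over $i<k<i+\ell_i$, we obtain $\sum\Delta_k=D_i-d_i$ and $\sum\Delta_kL_k\le D_i(D_i-d_i)/2$. Hence
\[
2|\kappa_i|\le(1-\beta_i)\big(f_i+e_i+e_im_i/D_i\big),
\]
which is (\ref{eq:kappa}).

\emph{2) The estimate at one node.} Define
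\[
S_i=2z_iw_i-\frac12\sum_\pm m_i^\pm\big((f_i^\pm)^2-(e_i^\pm)^2\big).
\]
By Lemma~\ref{lem:max}, $\sum S_i<2Q$. With $a_i=\min(d_i^+,d_i^-)$, we claim that
\begin{equation}\label{eq:node}
4a_iw_i^2\le8S_i,\qquad a_iF_i^2z_i^2\le5S_i .
\end{equation}
We omit the index $i$. If $z=0$, then $m^\pm\ge a$ gives $S\ge\frac a2\sum_\pm(e^\pm)^2$, while $2|w|\le\frac98(e^++e^-)$ by (\ref{eq:kappa}). This implies (\ref{eq:node}).

Let $z\ne0$. Apply Lemma~\ref{lem:side} on each side with $e=e^\pm/f^\pm$ and $y=2m^\pm\kappa^\pm/z$. Then $b^\pm=m^\pm\tau^\pm$, and
\begin{equation}\label{eq:split}
\frac{2w}z=\frac{p^+}{m^+}+\frac{p^-}{m^-}+\theta,\qquad
\frac S{z^2}=\frac{\sigma^+}{m^+}+\frac{\sigma^-}{m^-}+\theta,\qquad
\theta=\sum_\pm\frac{2(m^\pm-d^\pm)}{(m^\pm)^2}.
\end{equation}
By symmetry, assume $a=d^+\le d^-$. Then $m^-=(d^++d^-)/2$ and $\rho^-\le1\le\rho^+$. Put $x=a/m^-\in(0,1]$. There are two cases.
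\begin{itemize}
\item If $x\ge1/2$, then $m^+=m^-$ and $\theta=0$.
\item If $x<1/2$, then $m^+=2a$, $\theta=(1-2x)^2/(2a)$ and $(2/m^+-2/m^-)^2=2\theta/a$.
\end{itemize}
In both cases,
\[
0\le\theta\le\frac{4(1-x)^2}a,\qquad \frac{\rho^+}{m^+}=\frac1a,\qquad \frac1{\rho^-m^-}=\frac{1-(1-x)^2}a .
\]
We use Cauchy--Schwarz in the following form: if $X_j^2\le C_jR_j$ with $C_j,R_j\ge0$, then $(\sum X_j)^2\le\sum C_j\sum R_j$. Take as $R_j$ the three summands of $S/z^2$. By (\ref{eq:split}) and Lemma~\ref{lem:side},
\[
4w^2\le\Big(\frac{4\rho^+}{m^+}+\frac4{\rho^-m^-}+\theta\Big)S\le\frac{8S}a .
\]
Next, write
\[
F=\frac{b^--2}{m^-}-\frac{b^+-2}{m^+}-\Big(\frac2{m^+}-\frac2{m^-}\Big).
\]
The same argument gives $F^2z^2\le(2x+2)S/a$ if $x\ge1/2$, and $F^2z^2\le(2x+4)S/a$ if $x<1/2$. This proves (\ref{eq:node}).

\emph{3) Summation.} Since $\mu_i=\min(a_i,a_{i+1})$, equations (\ref{eq:Y}) and (\ref{eq:node}) give
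\[
\sum_i\mu_iY_i^2\le\sum_ia_i(4w_i^2+F_i^2z_i^2)\le13\sum_iS_i<26\,Q .
\]
If all $F_i$ vanish, $13$ becomes $8$.
\end{proof}

\subsubsection{Finding the Equilibrium}
We construct an invariant region. Fix $0<\eta\le4^{1-n}$, and put $\eta_k=4^{k-1}\eta$ and $X_{i,k}=\Delta_i+\dots+\Delta_{i+k-1}$. The set
\[
P_\eta=\{\Delta\in\Omega:\ X_{i,k}\ge\eta_k\text{ for all }i\text{ and }1\le k\le n\}
\]
is compact and convex. Every $\Delta\in\Omega$ belongs to $P_\eta$ for $\eta=4^{1-n}\delta(\Delta)$.

We claim that (\ref{eq:sys}) maps $P_\eta$ into itself if $K\le\eta^2/52$. The sum $X_{i,n}=1$ is conserved. For $k<n$ and $X=X_{i,k}$, the bounds in (\ref{eq:force}) give
\begin{equation}\label{eq:window}
\frac{X'-X}K=\tau_{i+k}^-+\tau_i^+-\tau_{i+k}^+-\tau_i^-\ \ge\ \frac2X-\frac2{\Delta_{i+k}}-\frac2{\Delta_{i-1}} .
\end{equation}
If $X\ge4\eta_k/3$, then $X'\ge X-4K/\eta\ge\eta_k$. Otherwise, both $\Delta_{i+k}$ and $\Delta_{i-1}$ are at least $\eta_{k+1}-X>2X$, so $X'\ge X$. This proves the claim. By Brouwer's fixed point theorem, there is $\Delta^*\in\Omega$ with $G(\Delta^*)=0$. This equation does not involve $K$.

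Consecutive equilibrium intervals are comparable. Indeed, let $v$ be the common value of the forces and let $\Delta_j^*$ be the longest interval. By (\ref{eq:force}), $v=F_j>-1/\Delta_j^*$ and $v=F_{j+1}<1/\Delta_j^*$. Hence $1/d_i^\pm\le\tau_i^\pm\le\tau_i^\mp+|v|<3/d_i^\mp$, and so
\begin{equation}\label{eq:ratio}
1/3<\Delta_i^*/\Delta_{i-1}^*<3\quad\text{for every }i.
\end{equation}

For uniqueness, take any $\Delta\in\Omega\setminus\{\Delta^*\}$ and join the two states by the path
\begin{equation}\label{eq:path}
\Delta_i(t)=\omega_i(t)^{-2},\qquad \omega_i(t)=(1-t)(\Delta_i^*)^{-1/2}+t\Delta_i^{-1/2},\qquad 0\le t\le1 .
\end{equation}
Its logarithmic velocity $u_i=-2\dot\omega_i/\omega_i$ satisfies $\dot u_i=u_i^2/2$. Along this path, the left side of (\ref{eq:id}) is therefore the derivative of $\sum u_iG_i$. The sign of $u_i(t)$ is that of $\Delta_i-\Delta_i^*$. Both signs occur, so $u(t)$ is non-constant and $Q(t)>0$. Finally, $G(\Delta^*)=0$, $u_i(1)=2(\sqrt{\Delta_i/\Delta_i^*}-1)$ and $\sum G_i=0$. Integration gives
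\begin{equation}\label{eq:mono}
2\sum_i\sqrt{\Delta_i/\Delta_i^*}\;G_i(\Delta)=-I,\qquad I=\int_0^1Q(t)\,dt>0 .
\end{equation}
In particular, $G(\Delta)\ne0$. This proves Theorem~\ref{thm:main}(a).

\subsubsection{The Bound of Eigenvalues}
Let $\zeta\ne0$ be a perturbation of $\Delta^*$ with sum zero, and write $\zeta_i=u_i\Delta_i^*$. Then $u$ is non-constant. Since $G(\Delta^*)=0$, we have $J\zeta=\zeta+KY$, and (\ref{eq:id}) reads $\sum u_iY_i=-Q$. Use the norm $\|\zeta\|^2=\sum\zeta_i^2/\Delta_i^*$, and put $\delta=\delta(\Delta^*)$. Since $1/\Delta_i^*\le\mu_i/\delta^2$, Lemma~\ref{lem:diss} gives
\[
\|J\zeta\|^2=\|\zeta\|^2-2KQ+K^2\sum_i\frac{Y_i^2}{\Delta_i^*}
<\|\zeta\|^2-2KQ\Big(1-\frac{13K}{\delta^2}\Big).
\]
For $K\le\delta^2/13$, the map $J$ is thus a strict contraction, and all its eigenvalues lie in the open unit disc. If the forces vanish, $13$ becomes $8$. This proves Theorem~\ref{thm:main}(b).

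\subsubsection{Non-Linear Convergence}
Let $\Delta\in\Omega\setminus\{\Delta^*\}$, $\delta=\delta(\Delta)$ and $K\le\delta^2/52$. By (\ref{eq:window}) with $k=1$, we have $\Delta_i'\ge\delta-4K/\delta>0$, so $\Delta'\in\Omega$.

We use the path (\ref{eq:path}) again; quantities written without $t$ are taken at $t=1$. By (\ref{eq:Y}), the derivative of $\Delta_i(t)G_i(t)$ is $\Delta_i(t)Y_i(t)$. Hence
\[
\Delta_i^2G_i^2\le\int_0^1\frac{\Delta_i(t)^2}{\mu_i(t)}\,dt\ \int_0^1\mu_i(t)Y_i(t)^2\,dt .
\]
Each ratio $\Delta_i(t)/\Delta_j(t)$ is monotone in $t$, being the square of a ratio of positive affine functions. With (\ref{eq:ratio}), this gives
\[
\frac{\Delta_i(t)}{\mu_i(t)}\le\max\Big(3,\frac{\Delta_i}{\mu_i}\Big)\le\frac{3\Delta_i^2}{\delta^2}.
\]
Also, $\int_0^1\Delta_i(t)\,dt=\sqrt{\Delta_i\Delta_i^*}$. Lemma~\ref{lem:diss} now yields
\begin{equation}\label{eq:Gsq}
\sum_i\frac{G_i^2}{\sqrt{\Delta_i\Delta_i^*}}\le\frac3{\delta^2}\int_0^1\sum_i\mu_i(t)Y_i(t)^2\,dt<\frac{78\,I}{\delta^2}.
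\end{equation}
For $r\ge-1$ we have $(1+r)^{3/2}\le1+\frac32r+\frac12r^2$, because the difference is $\frac12(1+r)(\sqrt{1+r}-1)^2$. Taking $r=KG_i/\Delta_i$ and using (\ref{eq:mono}) and (\ref{eq:Gsq}), we get
\[
V(\Delta')-V(\Delta)<-\frac34KI+\frac{39K^2I}{\delta^2}\le0 .
\]

An orbit whose intervals stay at least $\sqrt{52K}$ lies in a compact subset of $\Omega$, and $V$ converges monotonically along it. By continuity, each of its limit points satisfies $V(\Delta')=V(\Delta)$, and hence equals $\Delta^*$. This proves (c).

For (d), take $\eta=4^{1-n}\delta(\Delta)$. The hypothesis is $K\le\eta^2/52$, so the orbit stays in $P_\eta$. All its intervals are then at least $\eta\ge\sqrt{52K}$, and (c) applies. The proof of Theorem~\ref{thm:main} is complete. \hfill$\square$

\subsection{Stability Analysis of Particular Topologies}\label{sec:top}

\subsubsection{The Star}
In a star, all nodes perceive each other. Every phase order is ring-linked, and $\ell_i^\pm=h$. By Theorem~\ref{thm:main}, even spacing is the only equilibrium, and it attracts any given initial state when $K$ is small enough. The local threshold can be found exactly.

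\begin{theorem}[Star Threshold]
For $1\le k\le n-1$, let
\[
\nu_k=8\sin^2\frac{\pi k}n-\frac4{h^2}\sin^2\frac{\pi kh}n .
\]
The equilibrium of the star is exponentially stable if and only if $A\max_k\nu_k<2$. With the published step size, it is exponentially stable for $3\le n\le2.75\times10^6$ and unstable for $n\ge2.76\times10^6$.
\end{theorem}

\begin{proof}
In terms of displacements, the linearized update is
\[
x_i'=x_i+2A(x_{i+1}-2x_i+x_{i-1})-\frac A{h^2}(x_{i+h}-2x_i+x_{i-h}).
\]
The non-constant Fourier modes have eigenvalues $1-A\nu_k$. Since $|\sin h\phi|\le h|\sin\phi|$, we have $0<\nu_k\le8$, and the criterion follows. Taking $k=\lfloor n/2\rfloor$ shows that $\max_k\nu_k\ge8-2\pi^2/n^2-4/h^2$. With the published step size, $A<1/4$ for $n\le2.75\times10^6$, and $A>0.25005$ for $n\ge2.76\times10^6$.
\end{proof}

It follows that the constant $1/8$ in Theorem~\ref{thm:main}(b) cannot be replaced by any number above $1/4$.

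Our Jacobian differs from the circulant matrix printed in \cite{III}. That matrix is obtained by setting every closest-neighbor indicator $R_{i,j}$ to $1$, whereas by its definition the indicator is $1$ in a star only for $j=i\pm1$. The improvement on $2.99\times10^5$ does not depend on this correction. Reading the upper limit $n-2$ in its diagonal entry as $n/2-2$, the printed matrix has non-trivial eigenvalues $1-A\nu$ with
\[
0<\nu=2(1-\cos\phi)+2\sum_{j=1}^{n/2-2}\frac{1-\cos j\phi}{j^2}\le4+\pi\phi-\frac{\phi^2}2\le4+\frac{\pi^2}2,\qquad \phi=\frac{2\pi k}n .
\]
These lie in the open unit disc for $n\le1.1\times10^6$.

\subsubsection{Other Stable Topologies}
A phase order is ring-linked exactly when it is a Hamiltonian cycle in the square of the communication graph. (As we recall, Hamiltonian cycles also appear in the study of multi-hop DESYNC by Degesys and Nagpal \cite{degesys}.) The square of every 2-connected graph is Hamiltonian \cite{fleischner}. So is the square of every caterpillar with at least three vertices \cite{harary}; a caterpillar is a tree whose non-leaf vertices form a path.

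\begin{corollary}
Every 2-connected topology and every caterpillar with $n\ge3$ nodes has a phase order for which Theorem~\ref{thm:main} applies. In particular, it has an equilibrium that is exponentially stable for all sufficiently small $K$.
\end{corollary}

This includes the stars, chains, cycles and dumbbells simulated in \cite{II}. We add three remarks.

First, if a ring-linked network has $\ell_i^+=\ell_i^-$ for each $i$, then even spacing gives zero forces. Theorem~\ref{thm:main}(b) applies for $A\le1/8$, which covers the published step size for all $n\le11{,}000$. Parts (c) and (d) need a step size below the published one.

Second, for general connectivity matrices, an exponentially small factor in (d) is unavoidable. Let $T=1$ and $n=2h+1$, and let two nodes perceive each other when they are consecutive or one of them is node $0$. By uniqueness and reflection symmetry, the forces vanish at $\Delta^*$. Thus
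\[
\frac1{\Delta_i^*}=\frac2{\Delta_{i-1}^*}-\frac1{\Delta_0^*+\dots+\Delta_{i-1}^*},\qquad 1\le i\le h .
\]
These intervals are non-increasing, so $\Delta_i^*\le\frac23\Delta_{i-1}^*$ for $2\le i\le h$, and $\delta(\Delta^*)\le(2/3)^{h-1}$. By (\ref{eq:force}), the $n\times n$ Jacobian in the displacements has trace at most $n-2K/\delta(\Delta^*)^2$. Stability requires this trace to be at least $-n$, and hence $K\le n(4/9)^{h-1}$.

Third, the proof of Theorem~\ref{thm:main} never uses $\ell_i^\pm\le h$. Suppose that the two sides in (\ref{eq:sys}) are divided by phase distance, as in \cite{I}. Consider a ring-linked equilibrium in which all intervals are shorter than $T/2$ and no perceived pair is exactly opposite. The numbers $\ell_i^\pm$ are constant near it, so part (b) holds for this equilibrium as well.

\subsubsection{An Unstable Equilibrium}
Finally, the ring-linked assumption cannot be dropped. The example is a twisted state, of the kind familiar from rings of coupled oscillators \cite{wiley}.

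\begin{theorem}[Unstable Cycles]
Let $n\ge8$ be divisible by $4$. The $n$-node cycle has a phase order for which even spacing is an equilibrium of (\ref{eq:sys}) that is unstable for every $K>0$.
\end{theorem}

\begin{proof}
Here $h=n/2-1$ is odd, at least $3$, and coprime to $n$. Give the $j$th node along the cycle the phase label $jh\bmod n$. Node $i$ then has one-hop neighbors $i\pm h$ and two-hop neighbors $i\pm2h\equiv i\mp2$. By (\ref{eq:tele}), with $T=1$,
\[
F_i=\frac2{\Delta_{i-1}+\Delta_{i-2}}-\frac1{\Delta_{i-1}+\dots+\Delta_{i-h}}
-\frac2{\Delta_i+\Delta_{i+1}}+\frac1{\Delta_i+\dots+\Delta_{i+h-1}} .
\]
Take $\Delta_i=1/n+(-1)^is$ with $|s|<1/n$. The first and third terms cancel. Since $h$ is odd, the other two give $F_i=-2(-1)^is/((h/n)^2-s^2)$. The next state therefore has the same form, with
\[
s'=\Big(1+\frac{4K}{(h/n)^2-s^2}\Big)s .
\]
So $s=0$ is an equilibrium, and every $s\ne0$ grows at least geometrically until the state leaves $\Omega$.
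\end{proof}

Read as a statement about all equilibria of all topologies, the conjecture of \cite{III} is therefore false, already for eight nodes. The same cycle is ring-linked in its natural phase order, so stability depends on the phase order as well as on the topology. For every ring-linked order, the conjectured stability holds under the step-size bound of Theorem~\ref{thm:main}(b). We have not classified the equilibria of the other phase orders.

\end{document}
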